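\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}

\title{Periodic Penalties Give ADMM a Logarithmic Local Iteration Count\\ for Constrained Parabolic Optimal Distributed Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact ADMM of Song, Yang, Yang and Yuan for sparse, control constrained parabolic problems lets the penalty parameter vary, provided that its total variation is finite. We ask what this restriction costs when the tracking weight $\gamma_d$ is large. If the active set contains a fixed open set and the inactive set is not null, we show that every such schedule needs at least of order $\sqrt{\gamma_d}$ iterations per digit near the solution. In contrast, raising and lowering the scalar penalty geometrically and periodically needs only $O(\log\gamma_d)$ iterations per digit. This is proved on rectangular domains, under strict complementarity and a measure density condition on the inactive set. For nearly bang-bang controls in one or two space dimensions, alternating between two penalties achieves the same order. Neither schedule uses the location of the active set, and a safeguard makes both globally convergent. Some hypothesis on the inactive set is necessary, since every schedule is slow on suitable finely oscillating sets.
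\end{abstract}

\section{Introduction}
Control problems for diffusion processes often combine pointwise bounds on the control with a cost that promotes sparsity \cite{Tr}. We consider
\begin{equation}\label{P}
\min_{a\le u\le b}\ \frac{\gamma_d}{2}\|y-y_d\|^2_{L^2(Q)}+\frac12\|u\|^2_{L^2(G)}+\gamma_s\|u\|_{L^1(G)},
\end{equation}
where $Q=\Omega\times(0,T)$, $G=\Omega_{\rm sub}\times(0,T)$ with $\Omega_{\rm sub}\subset\Omega$ open, $a<b$, $\gamma_s\ge0$, and
\[
\partial_ty-\nu\Delta y+a_0y=\chi_Gu\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=\phi .
\]
Throughout, $\Omega=\prod_{i=1}^d(0,\ell_i)$, and $\nu>0$ and $a_0\ge0$ are constants. This covers the experiments in \cite{SYYY}, where $\gamma_d$ is $10^5$ or $10^6$. The reduced Hessian of the smooth part has condition number $L\asymp\gamma_d$.

Semismooth Newton methods converge fast locally, but their linear systems and preconditioners depend on the active set \cite{SU}. The alternating direction method of multipliers (ADMM) avoids this. Each step solves an unconstrained problem with a scalar penalty $\beta_k$, and for such problems with control on all of $Q$ there are preconditioners robust in the regularization \cite{PSW}. Inexact versions of ADMM for \eqref{P} were developed in \cite{GSYY} (with $\gamma_s=0$ and a fixed penalty) and in \cite{SYYY}.

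The best fixed penalty guarantees $O(\sqrt L)$ iterations per digit, which is sharp in the abstract setting \cite{GB}. Local rates in finite dimension follow from finite identification of the active set \cite{LFP}, a tool that is not available in $L^2$. Following \cite{HLHY}, the method of \cite{SYYY} admits varying penalties with
\begin{equation}\label{sum}
(1+\eta_k)^{-1}\le\beta_{k+1}/\beta_k\le1+\eta_k,\qquad \textstyle\sum_k\eta_k<\infty .
\end{equation}
Bartels and Milicevic \cite{BM} use decreasing penalties with finitely many restarts. Different penalties for different constraints can accelerate ADMM \cite{PC}, but they bring the active set back into the subproblem.

The closest idea to ours is the cycling of parameters in alternating direction implicit methods for linear equations \cite{PR}. Its classical analysis needs commuting operators \cite{BV}; a noncommutative case was treated by Widlund \cite{Wi}. For \eqref{P}, one of the two linearized operators is the normal cone of the subspace of functions that vanish on the active set. Theorem~\ref{th:dust} shows that no logarithmic bound holds for all such subspaces, so the geometry of the free boundary has to enter.

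We ask how fast the unchanged iteration can be if \eqref{sum} is dropped. The answer depends on the inactive set $I$. Near the solution, the numbers of iterations per digit are as follows.
\begin{center}
\begin{tabular}{llll}
penalties & hypothesis & iterations per digit &\\ \hline
any satisfying \eqref{sum} & fixed open active region, $|I|>0$ & $\ge c\sqrt{\gamma_d}$ & Theorem~\ref{th:low}\\
geometric sweeps & $I$ and $G$ thick & $O(\log\gamma_d)$ & Theorem~\ref{th:main}(i)\\
two alternating values & $d\le2$ & $O(1+\gamma_d|I|\log\gamma_d)$ & Theorem~\ref{th:main}(ii)
\end{tabular}
\end{center}
The first two lines both apply to Example~1 of \cite{SYYY}. We know of no earlier bound polylogarithmic in $\gamma_d$ for ADMM with a scalar penalty on problem \eqref{P}.

Section~\ref{s2} describes the algorithm and the schedules, and Section~\ref{s3} proves the upper bounds. Section~\ref{s4} contains the lower bounds and examples. Section~\ref{s5} records what remains open.

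\section{Algorithmic framework}\label{s2}
Let $U=L^2(G)$ and write the state as $S(u)=\bar Su+S(0)$. Put
\[
K=\bar S^*\bar S,\qquad H=1+\gamma_dK,\qquad L=\|H\|.
\]
The operator $K$ is compact, and we assume $L\ge2$. Let $J$ be the quadratic part of \eqref{P}, whose Hessian is $H$. Let $R$ be $\gamma_s\|\cdot\|_{L^1}$ plus the indicator of the bounds. The method of \cite{SYYY} is
\begin{equation}\label{admm}
\begin{cases}
\|\sigma_k\|\le\theta_k,\quad\text{where }\sigma_k=DJ(u^{k+1})+\beta_k(u^{k+1}-z^k)-\lambda^k,\\
z^{k+1}=\operatorname{prox}_{R/\beta_k}(u^{k+1}-\lambda^k/\beta_k),\\
\lambda^{k+1}=\lambda^k-\beta_k(u^{k+1}-z^{k+1}).
\end{cases}
\end{equation}
It converges from every starting point if \eqref{sum} holds and $\sum\theta_k<\infty$ \cite[Theorem 2]{SYYY}. We call it exact if all $\theta_k=0$.

The map $\operatorname{prox}_R$ acts pointwise through
\[
\Psi(w)=\min\{b,\max\{a,\operatorname{sign}(w)(|w|-\gamma_s)_+\}\},
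\]
a piecewise linear function with slopes $0$ and $1$. After one step $-\lambda^k\in\partial R(z^k)$, that is, $z^k=\Psi(w^k)$ with $w^k=z^k-\lambda^k$. We assume this also for $k=0$, so that $w^k$ is the state of the iteration. At the solution, $w^*=u^*-\lambda^*=-\gamma_dp^*$ with $p^*=\bar S^*(S(u^*)-y_d)$. The error $e^k=w^k-w^*$ satisfies $|e^k|=|z^k-u^*|+|\lambda^k-\lambda^*|$ pointwise.

The residual $r^k=DJ(z^k)-\lambda^k=e^k+\gamma_dK(z^k-u^*)$ is computable. Monotonicity of $\partial R$ gives $\|z^k-u^*\|\le\|r^k\|$, and hence
\begin{equation}\label{res}
L^{-1}\|r^k\|\le\|e^k\|\le L\|r^k\| .
\end{equation}
From \eqref{admm},
\[
v^k:=z^k-u^{k+1}=(H+\beta_k)^{-1}(r^k-\sigma_k),\qquad
\beta_kz^{k+1}-\lambda^{k+1}=\beta_kz^k-\lambda^k-\beta_kv^k .
\]
The scalar map $w\mapsto\beta_k\Psi(w)+w-\Psi(w)$ has slopes $\beta_k$ and $1$. Thus $w^{k+1}$ is a Lipschitz function of $(w^k,\sigma_k)$, and
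\begin{equation}\label{step}
e^{k+1}=e^k-\omega_kv^k
\end{equation}
with a function $\omega_k$ whose values lie between $1$ and $\beta_k$. Where $w^k$ and $w^{k+1}$ lie in one affine piece of $\Psi$, we may take $\omega_k=1$ if its slope is $1$, and $\omega_k=\beta_k$ if its slope is $0$.

A schedule $(\beta_k)$ has \emph{local rate} $q<1$ if the exact iteration satisfies $\|e^k\|\le Cq^k\|e^0\|$ for some $C$, all $k$, and all sufficiently small $e^0$. We measure the number of iterations per digit by $1/\log(1/q)$. We study the \emph{sweeping schedule}
\begin{equation}\label{sweep}
\beta_k=2^{\operatorname{dist}(k,\,2N\mathbb Z)/m},\qquad N=m\lceil\log_2L\rceil,\quad m\in\mathbb N,
\end{equation}
and the \emph{alternating schedule}
\begin{equation}\label{alt}
\beta_{2j}=\Lambda,\qquad\beta_{2j+1}=\bar\beta .
\end{equation}
Schedule \eqref{sweep} replaces the summable sequence in \eqref{sum} by the constant $\eta=2^{1/m}-1$. For global convergence we use the following safeguard.

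\medskip\noindent\textbf{Algorithm 1.} Given a periodic schedule and $q<1$, do for $\varepsilon=4^{-1},4^{-2},\dots$:
\begin{enumerate}
\item Run \eqref{admm} with a constant penalty and summable tolerances until the residual norm is at most $\varepsilon$.
\item Reset $k=0$. Run the periodic schedule with $\theta_k=\varepsilon q^k$ for as long as $\|r^k\|\le\sqrt\varepsilon/(1+k)$.
\end{enumerate}

\section{Convergence analysis}\label{s3}
\subsection{Preliminaries}
The first assumption is strict complementarity. It is in force from now on.
\begin{assumption}\label{a1}
$\Psi$ is differentiable at $w^*(X)$ for almost every $X=(x,t)\in G$.
\end{assumption}
The inactive set is $I=\{\Psi'(w^*)=1\}$, and the active set is $A=\{\Psi'(w^*)=0\}$. Let $P_I,P_A$ be the orthogonal projections onto $U_I=L^2(I)$ and $U_A=L^2(A)$. The formal linearization of \eqref{step} is
\begin{equation}\label{lin}
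\cT_\beta=1-(P_I+\beta P_A)(H+\beta)^{-1}(HP_I+P_A),\qquad \Phi_k=\cT_{\beta_{k-1}}\cdots\cT_{\beta_0}.
\end{equation}

Let $\cB(X,r)$ be the open ball of the parabolic metric $\max\{|x-x'|_\infty,|t-t'|^{1/2}\}$. A set $O\subset Q$ is \emph{$\vartheta$-thick} if, after a change on a null set,
\[
|O\cap\cB(X,r)|\ge\vartheta r^{d+2}\qquad\text{for all }X\in O,\ 0<r\le1.
\]
\begin{assumption}\label{a2}
The sets $I$ and $G$ are $\vartheta$-thick.
\end{assumption}
No smoothness of the free boundary is required, and nothing is assumed about $A$. Assumption~\ref{a2} is used only where it is named.

We use two standard facts about positive operators: order is preserved by the powers in $[0,1]$ (L\"owner--Heinz), and the compression of $H^\alpha$ to a subspace dominates the $\alpha$-th power of the compression of $H$ for $\alpha\in[1,2]$ and $\alpha=-1$ (Jensen). Spaces are complexified when needed.

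Let $H$ be any bounded, positive, invertible operator, and let $0<s_0\le\frac12$ and $M\ge1$. A closed subspace $V$ is \emph{$(M,s_0)$-regular for $H$} if there is a projection $\Sigma$ onto $V$, not necessarily orthogonal, such that $\Sigma$ and $1-\Sigma$ have norm at most $M$ for both $\|\cdot\|$ and $\|H^{1/2+s_0}\cdot\|$. This property is unchanged if $H$ is multiplied by a positive constant. Using $1-\Sigma^*$, it implies that $V^\perp$ is $(M,s_0)$-regular for $H^{-1}$.

The next proof combines the Kerzman--Stein formula \cite{KS} with an extrapolation argument in the manner of \v Sne\u\i berg \cite{Sn}.

\begin{lemma}\label{l:reg}
Let $V$ be $(M,s_0)$-regular for $H$, let $B$ be the compression of $H$ to $V$, and let $s=s_0/(8M)$. Then, for $z\in V$,
\[
\|H^{1/2+s}z\|\le2M^2\|B^{1/2+s}z\|,\qquad
\ip{\min(B,1)z}{z}\le4M^2\ip{H(1+H)^{-1}z}{z}.
\]
\end{lemma}
\begin{proof}
By the three lines theorem, $\Sigma(\zeta)=H^{1/2+\zeta}\Sigma H^{-1/2-\zeta}$ has norm at most $M$ for $-\frac12\le\operatorname{Re}\zeta\le s_0$. Schwarz's lemma then gives $\|\Sigma(\pm s)-\Sigma(0)\|\le2Ms/s_0=\frac14$.

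Let $\Pi$ be the orthogonal projection onto $H^{1/2}V$, which is the range of $\Sigma(0)$. The self-adjoint operator $Y=\Sigma(0)+\Sigma(0)^*-1$ satisfies
\[
\Pi Y=\Sigma(0),\qquad Y^2=1-(\Sigma(0)-\Sigma(0)^*)^2\ge1 .
\]
Since $H^sYH^{-s}=\Sigma(s)+\Sigma(-s)^*-1$ is within $\frac12$ of $Y$, its inverse has norm at most $2$. Hence $\|H^s\Pi H^{-s}\|\le2M$.

Testing against $H^{1/2}V$ shows that $H^{1/2}z=\Pi H^{-1/2}\Sigma^*Bz$. Moreover $\|B^\alpha\Sigma H^{-\alpha}\|\le M$ for $\alpha=0$ and $\alpha=\frac12$, and hence for $\alpha=\frac12-s$. Taking adjoints,
\[
\|H^{1/2+s}z\|\le2M\|H^{-1/2+s}\Sigma^*Bz\|\le2M^2\|B^{1/2+s}z\|.
\]
For the second estimate put $z_1=1_{\{H\le1\}}z$ and $z_2=z-z_1$. Then $z=\Sigma z_1+\Sigma z_2$, so
\[
\|\min(B,1)^{1/2}z\|\le M(\|H^{1/2}z_1\|+\|z_2\|)\le2M\|H^{1/2}(1+H)^{-1/2}z\|.\qedhere
\]
\end{proof}

We now verify regularity for the parabolic problem. In Lemmas~\ref{l:scale} and \ref{l:ext} and Proposition~\ref{p:reg}, constants depend only on $\Omega,T,\nu,a_0$ and $\vartheta$.

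Extend functions on $Q$ oddly across the faces of $\Omega$ and across $t=T$, and evenly across $t=0$. This identifies $L^2(Q)$ with a symmetry class on the torus $\mathbb T=\prod_i(\mathbb R/2\ell_i\mathbb Z)\times(\mathbb R/4T\mathbb Z)$. Let $\cH^\sigma$ be the Sobolev space on $\mathbb T$ with weight $(1+|\zeta|+|\varpi|^{1/2})^\sigma$ at the frequency $(\zeta,\varpi)$. The symmetry class has the orthogonal basis
\[
\cos(\varpi_nt)\prod_i\sin(\pi n_ix_i/\ell_i),\qquad\varpi_n=(2n+1)\pi/(2T).
\]
This basis diagonalizes $\cN=-\partial_t^2+(-\nu\Delta+a_0)^2$, and $\|\cN^{\sigma/4}f\|\asymp\|f\|_{\cH^\sigma}$. A subscript $Q$ on $\bar S$, $K$ or $H$ refers to the case $G=Q$.

\begin{lemma}\label{l:scale}
For $f\in L^2(Q)$, we have $\|\cN^{1/2}\bar S_Q^*f\|\le\|f\|$ and $\|K_Q^{5/8}f\|\asymp\|\cN^{-5/8}f\|$.
\end{lemma}
\begin{proof}
Fix an eigenfunction of $-\nu\Delta+a_0$, with eigenvalue $\alpha>0$. On this mode, $K_Q^{-1}$ is generated by the form
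\[
\|-p'+\alpha p\|^2=\|p'\|^2+\alpha^2\|p\|^2+\alpha p(0)^2,\qquad p\in H^1(0,T),\quad p(T)=0.
\]
This proves the first claim. It also gives $K_Q=\cN^{-1/2}(1+h\otimes h)^{-1}\cN^{-1/2}$, where $h$ has the cosine coefficients $h_n=(2\alpha/T)^{1/2}(\varpi_n^2+\alpha^2)^{-1/2}$.

Comparing the sum with an integral gives $\|\cN^jh\|\le C\alpha^{2j}$ for $j\in\{0,\pm\frac18\}$. Since $(1+h\otimes h)^{-1}=1-h\otimes h/(1+\|h\|^2)$, both operators $\cN^{-1/8}(1+h\otimes h)^{\pm1}\cN^{1/8}$ are bounded uniformly in $\alpha$. Also $\cN\le K_Q^{-1}\le C\cN$. By the L\"owner--Heinz inequality,
\[
\|K_Q^{5/8}f\|\asymp\|\cN^{3/8}K_Qf\|=\|\cN^{-1/8}(1+h\otimes h)^{-1}\cN^{1/8}\cN^{-5/8}f\|\asymp\|\cN^{-5/8}f\|.
\]
Summing over the modes completes the proof.
\end{proof}

The next lemma is a parabolic version of known extension theorems for regular sets \cite{Ry,Sh}.

\begin{lemma}\label{l:ext}
Let $O\subset Q$ be $\vartheta$-thick. There is a linear operator $\mathcal E$, bounded on $L^2(Q)$ and on the domain of $\cN^{5/8}$, such that $\mathcal Ef$ depends only on $f|_O$ and $\mathcal Ef=f$ on $O$.
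\end{lemma}
\begin{proof}
Replace $O$ by the union of its reflected copies in $\mathbb T$. It suffices to construct such an operator on $L^2(\mathbb T)$ and $\cH^{5/2}$. Indeed, we may then average its output over the reflections, with signs, to return to the symmetry class. By the density theorem, $O$ differs from its closure by a null set.

Let $r_j=2^{-j}r_0$, with $r_0$ small relative to the periods. Choose a maximal $r_j$-separated set $\{X_{ji}\}_i\subset O$. Choose smooth $\varphi_{ji}\ge0$ supported in $\cB(X_{ji},3r_j)$, with $|\partial_x^\alpha\partial_t^l\varphi_{ji}|\le C_{\alpha l}r_j^{-|\alpha|-2l}$, such that $\chi_j=\sum_i\varphi_{ji}$ is at most $1$ and equals $1$ at distance less than $r_j$ from $O$.

Let $\pi_{ji}$ be the orthogonal projection in $L^2(O\cap\cB(X_{ji},r_j))$ onto the polynomials of degree at most $3$ in each variable. The $L^2$ norm of such a polynomial on a set of prescribed positive measure in the unit ball controls its coefficients. By scaling and thickness,
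\begin{equation}\label{remez}
\sup_{\cB(X_{ji},3r_j)}|\pi_{ji}f|\le Cr_j^{-d-2}\int_{O\cap\cB(X_{ji},r_j)}|f| .
\end{equation}
Define $\mathcal A_jf=\sum_i\varphi_{ji}\pi_{ji}f$ and
\[
\mathcal D_jf=\chi_j\mathcal A_{j+1}f-\chi_{j+1}\mathcal A_jf=\sum_{i,i'}\varphi_{ji}\varphi_{j+1,i'}(\pi_{j+1,i'}f-\pi_{ji}f),\qquad
\mathcal E=\mathcal A_0+\sum_{j\ge0}\mathcal D_j .
\]
On $O$ the series telescopes, and it converges to $f$ at Lebesgue points by \eqref{remez}. At a point with distance $r>0$ from $O$, we have $\mathcal D_jf=\mathcal A_{j+1}f-\mathcal A_jf$ if $r<r_{j+1}$, and $\mathcal D_jf=0$ if $r\ge3r_{j+1}$. At most two other indices remain. By \eqref{remez}, all partial sums are therefore bounded by a multiple of the parabolic maximal function of $f$. This proves boundedness on $L^2$.

The projections reproduce polynomials, and the balls of each generation have bounded overlap. Hence
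\[
\|\mathcal D_jf\|+r_j^4\|\mathcal D_jf\|_{\cH^4}
\le C\Big(\sum_i\inf_p\|f-p\|^2_{L^2(\cB(X_{ji},5r_j))}\Big)^{1/2}
\le C\min\{\|f\|,\,r_j^4\|f\|_{\cH^4}\}.
\]
The last step uses one-dimensional polynomial approximation in each variable, with four derivatives in $x_i$ and two in $t$. Let $\Delta_l$ be the Fourier projection on which the weight $1+|\zeta|+|\varpi|^{1/2}$ lies in $[2^l,2^{l+1})$. Then
\[
2^{5l/2}\|\Delta_l\mathcal D_j\Delta_nf\|\le C\,2^{-3|l-j|/2}\,2^{-3|j-n|/2}\,2^{5n/2}\|\Delta_nf\|.
\]
Young's inequality for sequences shows that $\sum_j\mathcal D_j$ is bounded on $\cH^{5/2}$. Finally, $\mathcal A_0$ maps $L^2$ boundedly into $\cH^4$.
\end{proof}

\begin{proposition}\label{p:reg}
Under Assumption~\ref{a2}, $U_I$ is $(M,s_0)$-regular for $H$, with $M$ and $s_0$ independent of $\gamma_d$.
\end{proposition}
\begin{proof}
For $O=I$ or $O=G$, the adjoint $\Sigma_O=\mathcal E^*$ is a projection of $L^2(Q)$ onto $L^2(O)$. By Lemmas~\ref{l:scale} and \ref{l:ext}, it is bounded for $\|\cdot\|$ and for $\|K_Q^{5/8}\cdot\|$. Uniformly in $\gamma_d$,
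\[
\|H_Q^{5/8}f\|^2\asymp\|f\|^2+\gamma_d^{5/4}\|K_Q^{5/8}f\|^2 .
\]
So $L^2(O)$ is $(M_1,\frac18)$-regular for $H_Q$, with $M_1$ independent of $\gamma_d$.

Now $H$ is the compression of $H_Q$ to $L^2(G)$. Put $s_0=1/(64M_1)$. Lemma~\ref{l:reg} with $V=L^2(G)$, together with Jensen's inequality, gives $\|H^{1/2+s_0}f\|\asymp\|H_Q^{1/2+s_0}f\|$ for $f\in L^2(G)$. By interpolation, $\Sigma_I$ is bounded for the latter norm. Its restriction to $L^2(G)$ is the required projection.
\end{proof}

\subsection{Properties of the linearized framework}
Lemmas~\ref{l:cmp} and \ref{l:en}, Theorem~\ref{th:lin} and Proposition~\ref{p:alt} hold for any orthogonal splitting $U=U_I\oplus U_A$ and any self-adjoint $H$ with $1\le H\le L$, where $L\ge2$. Let $B_I$ be the compression of $H$ to $U_I$, and let $B_A$ be the compression of $H^{-1}$ to $U_A$. Put
\[
B=B_I\oplus B_A,\qquad Z_\beta=\beta^{-1}B_I\oplus\beta B_A,\qquad D_\beta=\beta^{1/2}P_I+\beta^{-1/2}P_A .
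\]
These operators commute for all $\beta$, and $D_\beta^2Z_\beta=B$. With $E=\beta(H+\beta)^{-1}$ and $F=1-E$, formula \eqref{lin} becomes
\[
D_\beta\cT_\beta D_\beta^{-1}=1-\Gamma,\qquad\Gamma=FP_I+EP_A .
\]
Write $x_I=P_Ix$ and $x_A=P_Ax$. Since $\ip{Fx_I}{y_A}=-\ip{Ex_I}{y_A}$, and since $1-2\Gamma=(E-F)(P_I-P_A)$ is a contraction,
\begin{equation}\label{firm}
\|\Gamma x\|^2\le\ip{\Gamma x}{x}=\ip{Fx_I}{x_I}+\ip{Ex_A}{x_A},\qquad\Gamma^*=(P_I-P_A)\Gamma(P_I-P_A).
\end{equation}

The key observation is that, on slow modes, $\Gamma$ agrees with $Z_\beta$ up to a term of order higher than one. Until the end of the proof of Theorem~\ref{th:lin}, assume that $U_I$ is $(M,s_0)$-regular for $H$. Put $s=s_0/(8M)$ and $\kappa=\frac12+s$. The constants $c,C>0$ depend only on $M$ and $s_0$.

\begin{lemma}\label{l:cmp}
With $g=\min(Z_\beta,1)$, for all $\beta>0$ and $x,y\in U$,
\[
\ip{\Gamma x}{x}\ge c\ip{gx}{x},\qquad|\ip{(\Gamma-g)x}{y}|\le C\|g^\kappa x\|\,\|g^\kappa y\|.
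\]
\end{lemma}
\begin{proof}
Replacing $H$ by $H/\beta$ reduces the claim to $\beta=1$. We apply Lemma~\ref{l:reg} to $(U_I,H)$ and to $(U_A,H^{-1})$. Its second estimate and \eqref{firm} give the first claim.

Call $x$ slow if it lies in the spectral subspace $\{B\le1\}$. For slow $x$, the first estimate of Lemma~\ref{l:reg} gives
\[
[x]:=\|H^\kappa x_I\|+\|H^{-\kappa}x_A\|\le C\|g^\kappa x\|.
\]
If $x$ and $y$ are both slow, then
\[
\ip{(\Gamma-g)x}{y}=\ip{(F-H)x_I}{y_I}+\ip{(E-H^{-1})x_A}{y_A}+\ip{Fx_I}{y_A}+\ip{Ex_A}{y_I}.
\]
Here $0\le H-F\le H^{2\kappa}$ and $0\le H^{-1}-E\le H^{-2\kappa}$. Also $\ip{Fx_I}{y_A}=\ip{FH^\kappa x_I}{H^{-\kappa}y_A}$, and the last term is similar. The sum is thus at most $[x][y]$ in absolute value.

From $F\le H^\kappa$, $E\le H^{-\kappa}$ and \eqref{firm}, we get $\|\Gamma x\|,\|\Gamma^*x\|\le[x]$ for slow $x$. On the complementary subspace $g=1$, and $\|\Gamma\|\le1$ everywhere. These facts bound the remaining three combinations.
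\end{proof}

\begin{lemma}\label{l:en}
There are $c_*,C_*>0$, depending only on $M,s_0$, with the following property. Let $0<\delta\le1$. Let $\psi$ be a function of $Z_\beta$, possibly a different one on $U_I$ and on $U_A$, with $0\le\psi\le1$ and $\psi=1$ on $\{Z_\beta\ge\delta\}$. Then $x^+=x-\Gamma x$ satisfies
\[
\ip{\psi x^+}{x^+}\le\ip{(1-c_*g)\psi x}{x}+C_*\ip{Z_\beta^{1+2s}1_{\{Z_\beta<\delta\}}x}{x}.
\]
\end{lemma}
\begin{proof}
Put $x'=1_{\{Z_\beta<\delta\}}x$ and $x''=x-x'$. Let $n_1=\|g^\kappa x'\|$ and $n_2^2=\ip{\Gamma x''}{x''}$. By Lemma~\ref{l:cmp}, $n_2^2\ge c\ip{gx''}{x''}\ge c\|g^\kappa x''\|^2$. Since $\psi x=\psi x'+x''$, the same lemma and \eqref{firm} give
\[
\ip{\Gamma x}{\psi x}\ge n_2^2+\ip{g\psi x'}{x'}-C(n_1n_2+n_1^2),\qquad\|\Gamma x\|\le n_2+Cn_1 .
\]
Therefore
\[
\ip{\psi x^+}{x^+}-\ip{\psi x}{x}\le-2\ip{\Gamma x}{\psi x}+\|\Gamma x\|^2\le-\tfrac12n_2^2-2\ip{g\psi x'}{x'}+Cn_1^2 ,
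\]
which implies the claim.
\end{proof}

The error term in Lemma~\ref{l:en} is not always dominated by the dissipation. We absorb it by choosing weights that decrease as the penalty moves.

\begin{theorem}\label{th:lin}
There is $m_0=m_0(M,s_0)$ such that, for every $m\ge m_0$, the schedule \eqref{sweep} satisfies
\[
\|\Phi_k\|\le6\sqrt L\;2^{-k/(2N)}\qquad(k\ge0).
\]
\end{theorem}
\begin{proof}
Put $\rho=2^{1/m}=1+\eta$ and $\delta=64\eta/c_*$. Choose $m_0$ so large that, for $m\ge m_0$,
\begin{equation}\label{small}
\delta\le1,\qquad\eta<\tfrac13,\qquad8C_*\delta^{1+2s}\le s\eta .
\end{equation}

\emph{The weights.} For $0<\xi\le1$ and $\frac12\le\alpha\le1$ define
\[
h^{\rm out}(\xi)=\tfrac12(1+\xi^{2s}),\qquad h^{\rm in}_\alpha(\xi)=\max\{\xi,\ \tfrac\alpha4(2-\xi^{2s})\}.
\]
Extend both by $1/\xi$ for $\xi\ge1$. Each of these continuous functions $h$ has values in $[\frac18,1]$ on $(0,1]$. It satisfies $|d\log h/d\log\xi|\le1$, and so $h(\xi)\le\rho h(\rho^{\pm1}\xi)$. Moreover, $h^{\rm in}_\alpha$ is nondecreasing in $\alpha$, is at most $h^{\rm out}$, and equals $\frac\alpha4(2-\xi^{2s})$ for $\xi\le\frac18$.

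Write $Z_k=Z_{\beta_k}$, and write $k\ge1$ as $k=lN+j$ with $1\le j\le N$. On one of the subspaces $U_I,U_A$ we have $Z_k=\rho Z_{k-1}$; call it incoming. On the other, the outgoing one, $Z_k=\rho^{-1}Z_{k-1}$. Their roles depend only on $l$. Since $\beta_{lN}=1$ for even $l$ and $\beta_{lN}\ge L$ for odd $l$,
\begin{equation}\label{turn}
Z_{lN}\ge1\quad\text{on the subspace that is outgoing during the $l$-th half period.}
\end{equation}
Let $h_k$ be $h^{\rm out}$ on the outgoing subspace and $h^{\rm in}_{\alpha_j}$ on the incoming one, where $\alpha_j=\max\{\rho^{-j},\frac12\}$. Let $h_0=h^{\rm out}$ on both. Define
\[
\cV_k(e)=\delta^{-1}\ip{h_k(Z_k/\delta)Be}{e}=\ip{\psi_kD_{\beta_k}e}{D_{\beta_k}e},\qquad\psi_k=(Z_k/\delta)\,h_k(Z_k/\delta).
\]
Lemma~\ref{l:en} applies to $\psi_k$. It gives $\cV_k(\cT_{\beta_k}e)\le\delta^{-1}\ip{\tilde h_k(Z_k/\delta)Be}{e}$, where
\[
\tilde h_k(\xi)=\big(1-c_*\min\{\delta\xi,1\}\big)h_k(\xi)+C_*\delta^{1+2s}\xi^{2s}1_{\{\xi<1\}} .
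\]

\emph{A scalar inequality.} Let $\xi$ be a spectral value of $Z_k/\delta$ on one of the two subspaces. Let $\xi'=\rho^{\mp1}\xi$ be the corresponding value of $Z_{k-1}/\delta$. If $\xi\ge\frac1{16}$, then \eqref{small} gives
\begin{equation}\label{fast}
\tilde h_k(\xi)\le(1-4\eta+\eta)h_k(\xi)\le(1-3\eta)\rho\,h_k(\xi')\le\rho^{-1}h_k(\xi').
\end{equation}
If $\xi<\frac1{16}$, then $h_k(\xi')-h_k(\xi)$ equals $\frac12(\rho^{2s}-1)\xi^{2s}$ in the outgoing case and $\frac{\alpha_j}4(1-\rho^{-2s})\xi^{2s}$ in the incoming case. Both are at least $s\eta\xi^{2s}/8$, because $\rho^{2s}-1\ge1-\rho^{-2s}\ge s\eta$. By \eqref{small},
\begin{equation}\label{slow}
\tilde h_k(\xi)\le h_k(\xi').
\end{equation}

\emph{Contraction.} We have $h_k(\xi')\le h_{k-1}(\xi')$. For $j\ge2$ this holds because $\alpha_j$ is nonincreasing. For $j=1$ it follows from $h^{\rm in}_\alpha\le h^{\rm out}$ on the incoming subspace, and from \eqref{turn} on the outgoing one, where all weights agree. Thus
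\[
\cV_k(\cT_{\beta_k}e)\le\cV_{k-1}(e).
\]
When $j\le m$, this improves by a factor $\rho^{-1}$. Indeed, on the outgoing subspace $Z_k\ge\frac12$ by \eqref{turn}, so \eqref{fast} applies. On the incoming subspace, either \eqref{fast} applies, or \eqref{slow} applies together with
\[
h_k(\xi')=\rho^{-1}h^{\rm in}_{\alpha_{j-1}}(\xi')\le\rho^{-1}h_{k-1}(\xi').
\]
Each half period therefore gains a factor $\rho^{-m}=\frac12$. Since $\beta_0=1$, $\psi_0\le1$ and $\|\cT_1\|\le1$, we obtain
\[
\cV_k(\Phi_{k+1}e)\le2^{-\lfloor k/N\rfloor}\|e\|^2 .
\]
Finally, $\psi_k\ge\frac18\min(Z_k,1)$ and $1\le\beta_k\le2L$, so
\[
\psi_kD_{\beta_k}^2\ge\tfrac18\big(\min(B_I,\beta_k)\oplus\min(B_A,\beta_k^{-1})\big)\ge\frac1{16L}.
\]
Hence $\|\Phi_{k+1}\|^2\le32L\,2^{-(k+1)/N}$.
\end{proof}

For small inactive sets, abrupt changes of the penalty are effective instead. No regularity is needed here.

\begin{proposition}\label{p:alt}
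Let $\Lambda\ge\max\{1,\|B_I\|\}$. For all sufficiently large $\bar\beta$, the spectral radius of $\cT_{\bar\beta}\cT_\Lambda$ is less than $e^{-1/(2\Lambda)}$.
\end{proposition}
\begin{proof}
As $\bar\beta\to\infty$, $\cT_{\bar\beta}$ converges in norm to $\cT_\infty=(1-P_AH)P_I$. The nonzero spectrum of $\cT_\infty\cT_\Lambda$ is that of $P_I\cT_\Lambda\cT_\infty=1-WB_I$ on $U_I$, where $W$ is the compression of $(H+\Lambda)^{-1}$. We have
\[
(B_I+\Lambda)^{-1}\le W\le(1+\Lambda)^{-1}.
\]
So the spectrum of $B_I^{1/2}WB_I^{1/2}$ lies in $[\frac1{1+\Lambda},1]$. The limit operator thus has spectral radius at most $\frac\Lambda{1+\Lambda}<e^{-1/(2\Lambda)}$. The spectral radius is upper semicontinuous, which gives the claim.
\end{proof}

\subsection{Convergence of the inexact framework}
The iteration map need not be Fr\'echet differentiable on $L^2$, and the active set need not be identified in finitely many steps. Compactness of $K$ replaces both properties.

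\begin{lemma}\label{l:nl}
Fix $n$ and $\beta_0,\dots,\beta_{n-1}>0$, and put $\pi_n=\prod_{k<n}\frac{\max\{1,\beta_k\}}{1+\beta_k}$. For the exact iteration, the map $e^0\mapsto e^n$ has G\^ateaux derivative $\Phi_n$ at $0$, and
\[
\|e^n\|\le(\|\Phi_n\|+\pi_n+o(1))\|e^0\|\qquad\text{as }\|e^0\|\to0 .
\]
\end{lemma}
\begin{proof}
Let $\chi$ be the indicator of the set where $w^0,\dots,w^n$ do not all lie in the open affine piece of $\Psi$ that contains $w^*$. Since $\|e^k\|\le C\|e^0\|$, Assumption~\ref{a1} shows that the measure of this set tends to zero with $\|e^0\|$. Consequently $\|\chi\mathcal K\|+\|\mathcal K\chi\|\to0$ for every compact operator $\mathcal K$.

The operator $(H+\beta)^{-1}-(1+\beta)^{-1}$ is compact. Moreover $|z^k-u^*|\le|e^k|$, and $z^k-u^*=P_Ie^k$ where $\chi=0$. Up to errors of norm $o(\|e^0\|)$, equation \eqref{step} therefore splits into
\[
(1-\chi)e^{k+1}=\cT_{\beta_k}(1-\chi)e^k,\qquad\chi e^{k+1}=\Big(1-\frac{\omega_k}{1+\beta_k}\Big)\chi e^k .
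\]
Hence $\|e^n-\Phi_n(1-\chi)e^0\|\le\pi_n\|\chi e^0\|+o(\|e^0\|)$, which proves the estimate. If $e^0=\varepsilon f$ with $f$ fixed, then $\|\chi f\|\to0$ as $\varepsilon\to0$. This gives the derivative.
\end{proof}

\begin{theorem}\label{th:main}
Consider either of the following situations.
\begin{enumerate}
\item[(i)] Assumption~\ref{a2} holds, and the schedule is \eqref{sweep} with $m\ge m_0$. Here $m_0$ depends only on $\Omega,T,\nu,a_0,\vartheta$. Put
\[
q=2^{-1/(3m\lceil\log_2L\rceil)} .
\]
\item[(ii)] $d\le2$, and the schedule is \eqref{alt} with $\Lambda\ge C_0\big(1+\gamma_d|I|\log(2+\gamma_d)\big)$ and $\bar\beta$ sufficiently large. Here $C_0\geq1$ depends only on $\Omega,T,\nu,a_0$. Put $q=e^{-1/(4\Lambda)}$.
\end{enumerate}
Then there are $C,\varepsilon_0>0$, which may depend on all the data, such that the iterates of \eqref{admm} satisfy
\begin{equation}\label{rate}
\|e^k\|\le Cq^k(\|e^0\|+\bar\theta)\qquad\text{whenever }\theta_k\le\bar\theta q^k\text{ and }\|e^0\|+\bar\theta\le\varepsilon_0 .
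\end{equation}
In particular, the schedule has local rate $q$. From every starting point, Algorithm~1 eventually stays in Step~2, and there $\|e^k\|=O(q^k)$.
\end{theorem}
\begin{proof}
We first show that $\|\Phi_n\|+\pi_n=o(q^n)$.

In case (i), Proposition~\ref{p:reg} and Theorem~\ref{th:lin} bound $\|\Phi_n\|$. Since $\beta_k=1$ once in every period, $\pi_n\le2^{-\lfloor n/(2N)\rfloor}$.

In case (ii), let $p=\bar S_Q^*f$ with $\|f\|=1$. Then $\|p\|_{\cH^2}\le C$ by Lemma~\ref{l:scale}. Split the Fourier series of $p$ where the weight $1+|\zeta|+|\varpi|^{1/2}$ equals $(2+\gamma_d)^{1/4}$. The high part has squared $L^2$ norm at most $C/\gamma_d$. There are $O(r^{d+2})$ frequencies of weight at most $r$, and $d\le2$. By the Cauchy--Schwarz inequality, the low part thus has squared supremum norm at most $C\log(2+\gamma_d)$. It follows that
\[
\|B_I\|=1+\gamma_d\|P_I\bar S^*\|^2\le C_0\big(1+\gamma_d|I|\log(2+\gamma_d)\big)\le\Lambda .
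\]
Proposition~\ref{p:alt} now bounds $\|\Phi_n\|$, and $\pi_n\le(\frac\Lambda{1+\Lambda})^{\lfloor n/2\rfloor}$.

Fix a multiple $n$ of the period with $\|\Phi_n\|+\pi_n<q^n/4$. Lemma~\ref{l:nl} and the Lipschitz dependence on $(w^k,\sigma_k)$ give
\[
\|e^{(l+1)n}\|\le\tfrac12q^n\|e^{ln}\|+C_1\bar\theta q^{ln}
\]
as long as $e^{ln}$ is small. If $\varepsilon_0$ is small, induction yields $\|e^{ln}\|\le(\|e^0\|+2C_1q^{-n}\bar\theta)q^{ln}$. Lipschitz continuity covers the intermediate indices and proves \eqref{rate}.

In Algorithm~1, Step~1 always terminates, by \cite[Theorem 2]{SYYY} and \eqref{res}. For small $\varepsilon$, \eqref{res} and \eqref{rate} give $\|r^k\|\le C\varepsilon q^k\le\sqrt\varepsilon/(1+k)$ for all $k$. So some execution of Step~2 never ends. In that execution $r^k\to0$, and \eqref{rate} applies from a sufficiently late multiple of the period.
\end{proof}

\begin{remark}
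The proof of (i) works with any upper bound for $\|H\|$ in place of $L$. The choice $m=\lceil\log_2L\rceil$ needs no knowledge of $\vartheta$. It gives $O(\log^2\gamma_d)$ iterations per digit once $\gamma_d$ is large enough.
\end{remark}

\section{Lower bounds and examples}\label{s4}
\subsection{Penalties of finite variation}
Condition \eqref{sum} implies that $\beta_k$ has a positive finite limit. Put $\mathcal L^*=-\partial_t-\nu\Delta+a_0$.

\begin{theorem}\label{th:low}
Suppose that $|I|>0$, and that a nonzero $\varphi\in C_c^\infty(G)$ vanishes almost everywhere on $I$. Put $\mu=\|\varphi\|^2/\|\mathcal L^*\varphi\|^2$. If $\beta_k\to\beta\in(0,\infty)$ and the schedule has local rate $q$, then
\[
1/\log(1/q)\ge\sqrt{\mu\gamma_d}.
\]
\end{theorem}
\begin{proof}
Put $\tau_0=\sqrt{\mu\gamma_d}$. It suffices to show that $q\ge\tau_0/(1+\tau_0)$. By Lemma~\ref{l:nl}, $\|\Phi_k\|\le Cq^k$.

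The operator $\cT_\beta$ is a compact perturbation of $\frac\beta{1+\beta}P_I+\frac1{1+\beta}P_A$, and $U_I,U_A$ have infinite dimension. Taking essential norms of $\Phi_k$ gives $q\ge\tau_e/(1+\tau_e)$, where $\tau_e=\max\{\beta,\beta^{-1}\}$. We may thus assume that $\tau_e<\tau_0$.

For $\tau\ge\tau_0$, let $\mathcal S(\tau)$ be the Schur complement on $U_A$ of $H-\beta\tau P_A-(\beta/\tau)P_I$. Its form is
\[
\ip{\mathcal S(\tau)f}{f}=(1-\beta\tau)\|f\|^2+\min_{z\in U_I}\big\{(1-\beta/\tau)\|z\|^2+\gamma_d\|\bar S(f+z)\|^2\big\}.
\]
It is a compact perturbation of $1-\beta\tau<0$, is continuous in $\tau$, and is negative definite for large $\tau$. For $z\in U_I$ we have $\ip{\bar S(\varphi+z)}{\mathcal L^*\varphi}=\|\varphi\|^2$, so $\|\bar S(\varphi+z)\|^2\ge\mu\|\varphi\|^2$. Therefore
\[
\ip{\mathcal S(\tau_0)\varphi}{\varphi}\ge(1-\beta\tau_0+\tau_0^2)\|\varphi\|^2>0 .
\]
It follows that $\mathcal S(\tau)$ has a kernel for some $\tau>\tau_0$. This gives $u\ne0$ with $Hu=\beta\tau P_Au+(\beta/\tau)P_Iu$. Substitution in \eqref{lin} shows that $P_Iu-\beta\tau P_Au$ is an eigenvector of $\cT_\beta$ with eigenvalue $\tau/(1+\tau)$.

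The spectrum of $\cT_\beta$ outside its essential spectrum is discrete. Choose $r$ strictly between $\frac{\tau_0}{1+\tau_0}$ and $\frac\tau{1+\tau}$ with no spectrum of modulus $r$. In the associated Riesz splitting $e=e_++e_-$, there are equivalent norms and numbers $r_-<r<r_+$ with
\[
\|\cT_\beta e_+\|\ge r_+\|e_+\|,\qquad\|\cT_\beta e_-\|\le r_-\|e_-\| .
\]
Since $\cT_{\beta_k}\to\cT_\beta$ in norm, for large $k$ the operator $\cT_{\beta_k}$ preserves the cone $\|e_-\|\le\|e_+\|$. On that cone it multiplies $\|e_+\|$ by at least $r$. Every $\cT_{\beta_k}$ is invertible, because it is similar to $1-\Gamma$, whose symmetric part $P_IEP_I+P_AFP_A$ is positive definite. Some orbit thus enters the cone at a late time with $e_+\ne0$, and $q\ge r$.
\end{proof}

\subsection{Arbitrary inactive sets}
The next result applies the classical Chebyshev argument \cite{NY} to the volume fraction of a laminate. It shows that Theorem~\ref{th:lin} fails without a hypothesis on $U_I$, whatever schedule is used.

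\begin{theorem}\label{th:dust}
Let $\beta_0,\dots,\beta_{n-1}>0$ and $0<\bar\alpha\le\frac12$. There is a finite union $I\subset G$ of time slabs, with $0<|I|\le\bar\alpha|G|$, for which the operator in \eqref{lin} satisfies
\[
\|\Phi_n\|\ge\tfrac12\exp\big(-2n/\sqrt{\bar\alpha(L-1)}\big).
\]
\end{theorem}
\begin{proof}
Let $H\varphi=L\varphi$ with $\|\varphi\|=1$, and let $0<\alpha\le\bar\alpha$. Let $I$ consist of the points of $G$ at which the fractional part of $jt/T$ is less than $\alpha$. As $j\to\infty$, its indicator converges weakly-$*$ to $\alpha$. By compactness of $K$, the operator $\cT_\beta$ maps $(c_1P_I+c_2P_A)\varphi$ to $(c_1^+P_I+c_2^+P_A)\varphi+o(1)$, where
\[
c_1^+=c_1-\frac{c_1-\bar c}{1+\beta},\qquad c_2^+=c_2-\frac{\beta(c_2-\bar c)}{1+\beta},\qquad
\bar c=\frac{L-1}{L+\beta}\big((1-\alpha)c_2-\beta\alpha c_1\big).
\]
Start from $c_1=c_2=1$. After $n$ steps, $c_2=p(\alpha)$ for a polynomial $p$ of degree at most $n$. At the formal value $\alpha=-1/(L-1)$, the vector $(1,1)$ is fixed for every $\beta$, so $p$ equals $1$ there. The extremal property of Chebyshev polynomials gives
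\[
\sup_{(0,\bar\alpha]}|p|\ge\exp\Big(-n\operatorname{arccosh}\Big(1+\frac2{\bar\alpha(L-1)}\Big)\Big)\ge\exp\big(-2n/\sqrt{\bar\alpha(L-1)}\big).
\]
Also $\lim_j\|\Phi_n\varphi\|\ge\sqrt{1-\alpha}\,|p(\alpha)|\ge|p(\alpha)|/\sqrt2$. Choose $\alpha$ nearly maximal and $j$ large.
\end{proof}

\subsection{Examples}
\noindent\textbf{Example 1 (a fixed free boundary).} In Example~1 of \cite{SYYY}, $G=Q=(0,1)^3$, $\gamma_s=0$ and $b=-a=\frac12$. A fixed source term affects only $S(0)$. For every $\gamma_d$,
\[
w^*=-(1-t)\sin2\pi x_1\sin2\pi x_2,\qquad I=\{|w^*|<\tfrac12\},
\]
and Assumption~\ref{a1} holds. To check thickness, let $X\in I$ and $r\le\frac1{24}$. If $t\ge\frac34$, or if some $x_i$ is within $\frac1{24}$ of $\frac12\mathbb Z$, then $\cB(X,r)\cap Q\subset I$. Otherwise $I$ contains the orthant of $\cB(X,r)$ in which $t$ increases and each $x_i$ moves towards $\frac12\mathbb Z$. So Assumption~\ref{a2} holds with $\vartheta=24^{-4}$.

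The active set contains a fixed open set near $(\frac14,\frac14,0)$. Every schedule admitted in \cite{SYYY} therefore needs at least $c\sqrt{\gamma_d}$ iterations per digit, whereas \eqref{sweep} with $m=m_0$ needs $O(\log\gamma_d)$.

\medskip
\noindent\textbf{Example 2 (nearly bang-bang controls).} We always have $I\subset\{|p^*|\le c/\gamma_d\}$, with $c=\gamma_s+\max\{|a|,|b|\}$. Suppose that $d\le2$ and that
\[
|\{|p^*|\le\varepsilon\}|\le C\varepsilon\qquad\text{for all }\varepsilon>0,
\]
uniformly in $\gamma_d$. This is the usual type of structural condition for bang-bang problems \cite{WW}. Then $\gamma_d|I|$ is bounded, and \eqref{alt} needs $O(\log\gamma_d)$ iterations per digit. Theorem~\ref{th:low} again gives $c\sqrt{\gamma_d}$ under \eqref{sum}, provided that $|I|>0$ and the active sets contain a fixed open set.

\section{Conclusions}\label{s5}
Requiring the penalty to have finite variation forces ADMM to take of order $\sqrt{\gamma_d}$ iterations per digit near the solution of \eqref{P}. Periodic scalar penalties reduce this to $O(\log\gamma_d)$ when the inactive set is thick, and when it has measure $O(1/\gamma_d)$ and $d\le2$. The subproblems are unchanged.

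These bounds count outer iterations of the undiscretized method, and they are asymptotic. The safeguard gives global convergence, but we do not bound the time needed to reach the fast regime. The constant $m_0$ has not been optimized, and no numerical experiments were run. We do not know whether the logarithm is necessary, or whether one schedule can handle an inactive set that has both thick parts and thin layers.

\end{document}
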